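# DISTANCE PENALTIES OF ANY FINITE ORDER OF SMOOTHNESS FOR DEFINABLE CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the smoothness of penalty terms that are powers of a distance function. No power of the Euclidean distance to a quadrant is twice differentiable, but the defect disappears in an $\ell_\alpha$ norm with $\alpha>2$. We ask, "for which convex constraint sets can a change of norm make the distance penalty smooth?" We prove that this is possible for every semialgebraic closed convex set, and more generally for every closed convex set definable in an o-minimal structure. Given such a set $X$ and an integer $k$, we construct a definable norm in which the distance to $X$ is $C^k$ outside $X$. All sufficiently large powers of this distance are $C^k$ on the whole space, and all powers greater than two are $C^2$. One norm can serve finitely many sets at once. The result covers polyhedra, spectrahedra, and the copositive, hyperbolicity, exponential and power cones. Without definability it fails already for $k=2$.

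**Key words.** distance function, smooth penalty, conic programming, Minkowski sum, o-minimal structure

## 1 Introduction

A distance penalty replaces the constrained problem
$$\text{minimize }\ \varphi(x)\quad\text{subject to }\ F(x)\in X, \tag{1.1}$$
where $F:\mathbb R^m\to\mathbb R^n$ and $X$ is closed and convex, with the unconstrained problem
$$\text{minimize }\ \varphi(x)+\rho\,\operatorname{dist}_*^{\alpha}(F(x);X)\quad\text{over }\ x\in\mathbb R^m. \tag{1.2}$$
Here the distance is measured in a norm $\|\cdot\|_*$ of our choice. The gradient of a distance function is a normal vector to $X$ at a nearest point, so the stationarity condition for (1.2) supplies Lagrange multipliers for (1.1).

The weakness of (1.2) is its limited smoothness. For $X=\mathbb R^2_-$ and the Euclidean norm, the penalty term is
$$\big(\max\{q_1,0\}^2+\max\{q_2,0\}^2\big)^{\alpha/2}.$$
Its second derivative in $q_2$ jumps at $(1,0)$, however large $\alpha$ is. Mohammadi [12, Remark 2.13] points out that in non-linear programming one can remove this singularity by changing the norm. The $\ell_\alpha$ norm gives the penalty $\sum_i\max\{q_i,0\}^\alpha$, which is $C^k$ when $\alpha>k$. This computation depends on the product structure of the orthant, whereas the results of [12] for general $X$ are of first order. We ask whether a general constraint set has a norm that plays the role of $\ell_\alpha$.

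If $B$ is the unit ball of $\|\cdot\|_*$, the sublevel sets of the distance are the Minkowski sums $X+sB$. We therefore need one convex body whose addition smooths all the singularities of $X$, for all $s>0$. Even when both summands are $C^\infty$, their sum may fail to be $C^2$, as Kiselman and Boman showed [7, 4]. So $B$ must be adapted to $X$.

In Theorem 3.4 we show that an adapted norm exists for every closed convex definable set and every finite $k$. No assumption is made on the faces of $X$, on its interior, or on its boundedness. The distance is then $C^k$ outside $X$, and its power of order $\alpha$ is $C^k$ everywhere once $\alpha$ exceeds a number depending only on $n$ and $k$.

Section 2 collects the estimates for definable functions that we need. In section 3 we construct the norm and compare the result with earlier work. In section 4 we apply it to (1.1) and examine the limits of the theorem.

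## 2 Preliminaries for definable analysis

We write $|\cdot|$, $\mathbb B$ and $\operatorname{dist}$ for the Euclidean norm, closed unit ball and distance. The derivative of order $i$ is $\nabla^i$. The letters $c,C$ denote positive constants that may change from line to line. An integer $k\ge2$ is fixed throughout.

*Definable* means definable in a fixed o-minimal expansion of the real field. The semialgebraic sets form one such structure, and another contains the exponential function. We use the following standard facts [5, 6].

- A definable function on an open set is $C^l$ outside a closed nowhere dense definable set, for any given finite $l$.
- Definable set-valued maps have definable selections.
- For nonempty definable $A$, one has $\dim(\overline A\setminus A)<\dim A$.
- The critical values of a definable $C^1$ map form a nowhere dense set.

A *cone* is a set invariant under multiplication by positive numbers. *Homogeneous* means positively homogeneous of integer degree. A *thin cone* is a closed nowhere dense definable cone containing the origin.

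Let $M$ be a $C^k$ submanifold of a Euclidean space and let $P\in M$. Write $M$ near $P$ as the graph of a map over its tangent space at $P$. Let $J(M,P)$ be one plus the sum of the norms of the derivatives of orders $2,\dots,k$ of this map at the base point. The chain rule and implicit differentiation give the following bounds, by polynomials that depend only on $k$ and the dimensions.

**(J1)** Suppose $M$ is locally the graph of a $C^k$ map $\Theta$ over a coordinate subspace. Then $J(M,P)$ is polynomially bounded in terms of $|\nabla^i\Theta|$, $1\le i\le k$, at the base point. Conversely, these derivatives are polynomially bounded in terms of $J(M,P)$ and $|\nabla\Theta|$.

**(J2)** If $\Phi$ is a local $C^k$ diffeomorphism of the ambient space, then $J(\Phi(M),\Phi(P))$ is polynomially bounded in terms of $J(M,P)$, $|\nabla\Phi(P)^{-1}|$ and $|\nabla^i\Phi(P)|$, $1\le i\le k$.

We also use two consequences of the mean value theorem.

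**(F)** Suppose a function on an open set vanishes on a relatively closed subset $G$ and is $C^l$ off $G$. If its derivatives of orders $0,\dots,l$ tend to zero at the points of $G$, then it is $C^l$, and these derivatives vanish on $G$.

**(M)** Let $f$ be definable and $C^1$ on an open convex set, and let $e$ be a fixed vector. If $\langle\nabla^2f\,e,e\rangle\ge\lambda$ wherever $f$ is locally $C^2$, then $\langle\nabla f(v+se)-\nabla f(v),e\rangle\ge\lambda s$ for $s\ge0$.

For (M), note that almost every line parallel to $e$ meets the exceptional set in finitely many points, and use continuity for the other lines.

Given a rational $\theta\in(0,1)$, put $[s]:=|s|^{1-\theta}+|s|^{1+\theta}$. The first estimate below is classical in this subject; compare [10]. The second allows a small loss in the exponent, which is what makes it valid in every o-minimal structure.

**Lemma 2.1 (gradient estimates).** *Let $f$ be a definable function on an open set $D\subset\mathbb R^j$. There is a closed nowhere dense definable set $E\supset\partial D\cup\{0\}$ such that $f$ is $C^2$ on $D\setminus E$ and, for $a\in D\setminus E$ and $d=\operatorname{dist}(a;E)$,*
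$$d\,|\nabla f(a)|\le C\operatorname{osc}\big(f;\,a+\tfrac d2\mathbb B\big), \tag{2.1}$$
$$d\,|\nabla f(a)|\le C\,[f(a)]. \tag{2.2}$$
*Here $C$ depends only on $j$ and $\theta$, and $E$ may be enlarged. If $f$ depends definably on a parameter, so can $E$. If $D$ is a cone and $f$ is homogeneous, then $E$ can be a thin cone. In that case (2.2) is asserted for $|a|=1$, and $C$ may depend on the degree.*

**Proof.** Include in $E$ the points near which $f$ is not $C^2$, and the boundaries of the zero sets of $f$, $\partial_if$ and $\partial_i^2f$. These functions then have constant sign on $a+\frac d2\mathbb B$. On one of the two radii parallel to the $i$th axis, $|\partial_if|\ge|\partial_if(a)|$. Integrating along that radius gives (2.1).

Applying (2.1) to the bounded function $|f|^\theta/(1+|f|^\theta)$ gives (2.2) where $f\ne0$. If $f(a)=0$ and $a\notin E$, then $f$ vanishes near $a$.

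The construction is definable in parameters and produces cones when applied to homogeneous functions. To obtain (2.2) for $f$ of degree $\nu$, apply it to $f/|a|^\nu$ and use $d\le|a|$ and $|f|\le[f]$. ∎

The next lemma is our main tool. It converts estimates in one group of variables into estimates in the other. Its proof uses the wing technique of Whitney [15], which is standard in stratification theory.

**Lemma 2.2 (transfer of estimates between variables).** *Let $M$ be a definable $C^1$ submanifold of a Euclidean space, invariant under the dilations of a fixed group of coordinates. Let $a\in\mathbb R^j\setminus\{0\}$ consist of some of the dilated coordinates. Let $z$ be a definable dilation-invariant $C^1$ map on $M$ such that $(a,z)$ are local coordinates everywhere on $M$. Then, for every definable $C^1$ function $\Psi$ on $M$ that is homogeneous under the dilations, there are a thin cone $E\subset\mathbb R^j$ and a constant $C$ such that*
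$$\operatorname{dist}(a;E)\,|\partial_a\Psi|\le C\big([\Psi]+[z]\,|\partial_z\Psi|\big) \tag{2.3}$$
*at all points of $M$ with $|a|=1$.*

**Proof.** Dividing by a power of $|a|$, we may assume that $\Psi$ has degree zero. Set
$$Q:=\frac{|\partial_a\Psi|}{[\Psi]+[z]\,|\partial_z\Psi|}\in[0,\infty],\qquad 0/0:=0.$$
Let $s$ be a definable section of the map $a$ over an open set. Wherever $s$ is $C^1$,
$$\partial_a\Psi=\nabla(\Psi\circ s)-\nabla(z\circ s)^{T}\partial_z\Psi .$$
Apply (2.2) to $\Psi\circ s$ and to the components of $z\circ s$. We obtain a closed nowhere dense definable set $E_s$ such that
$$Q(s(a))\le C/\operatorname{dist}(a;E_s)\qquad(a\notin E_s), \tag{2.4}$$
with $C$ independent of $s$.

Let $\bar Q(a)$ be the supremum of $Q$ on the fibre over $a$. Suppose $\bar Q=\infty$ on an open ball $O$. Choose a definable family of sections $s_\tau$ over $O$, $0<\tau<1$, with $Q(s_\tau(a))\ge1/\tau$. By (2.4), $\operatorname{dist}(a;E_{s_\tau})\le C\tau$ for all $a\in O$. The definable set $A=\bigcup_\tau E_{s_\tau}\times\{\tau\}$ has dimension at most $j$, yet $\overline A\setminus A$ contains $O\times\{0\}$. This is impossible.

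Hence $\bar Q$ is finite outside a thin cone. There, choose a definable section with $Q(s(a))\ge\bar Q(a)/2$, first for $|a|=1$ and then by dilation. For this section $E_s$ can be a cone, and (2.4) gives (2.3). ∎

By homogeneity, (2.3) also holds for $c\le|a|\le1$, with another constant. We apply both lemmas to vector-valued maps componentwise.

**Lemma 2.3 (decomposition into sheets).** *Let $Z\subset\mathbb R^n$ be a thin cone of dimension $j\ge1$. Then $Z$ is the union of a thin cone $Z'$ with $\dim Z'<j$ and finitely many disjoint definable sets $S$, called sheets. For each $S$ we write $v=(a,b)\in\mathbb R^j\times\mathbb R^{n-j}$, after a permutation of coordinates depending on $S$. The following assertions hold with a constant $\kappa\ge1$.*

*(1). $S$ is the graph of a $C^{k+1}$ map $\xi$, homogeneous of degree one, on an open cone $D\subset\mathbb R^j$, and $|\nabla\xi|\le\kappa-1$. There is a thin cone $E\supset\partial D$ such that $|\nabla^i\xi(a)|\le C\operatorname{dist}(a;E)^{1-i}$ for $2\le i\le k+1$, and*
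$$\overline S\cap(E\times\mathbb R^{n-j})\subset Z',\qquad \overline S\cap\overline{Z\setminus S}\subset Z'. \tag{2.5}$$

*(2). Put $R(v)=\operatorname{dist}(v;Z')$, $d_S(v)=\operatorname{dist}(v;S)$ and $\sigma_S(v)=|b-\xi(a)|$. If $d_S(v)<R(v)/(4\kappa)$, then $a\in D$ and*
$$d_S\le\sigma_S\le\kappa d_S,\qquad \operatorname{dist}(a;E)\ge\frac R{2\kappa},\qquad |a|\ge\frac{|v|}{2\kappa}. \tag{2.6}$$
*At such points off $S$, one has $|\nabla^i\sigma_S|\le Cd_S^{1-i}$ for $i\le k+1$. All this remains true when $E$ and $Z'$ are enlarged subject to (2.5).*

**Proof.** Partition the $j$-dimensional smooth part of $Z$ according to which Plücker coordinate of its tangent space is largest in modulus, breaking ties by a fixed order. On the interior of each piece, the corresponding coordinate projection is a local diffeomorphism whose local inverses have uniformly bounded derivatives. Its fibres are finite, of bounded cardinality. Ordering each fibre lexicographically gives finitely many definable homogeneous maps $\xi$.

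Restrict each $\xi$ to the open cone on which it is $C^{k+1}$. Repeated use of (2.1) bounds its higher derivatives. Let $Z'$ contain the origin, the closure of the omitted part of $Z$, and the sets in (2.5). All of these have dimension less than $j$. This proves (1).

For $a\in D$, lift to $S$ the segment from $a$ to a nearest point of $E$. The lift ends in $Z'$, so
$$R(v)\le\sigma_S(v)+\kappa\operatorname{dist}(a;E). \tag{2.7}$$
Now let $d_S(v)<R(v)/(4\kappa)$, and let $v_0\in\overline S$ be nearest to $v$. Then $R(v_0)>3R(v)/4$. Hence $v_0=(a_0,\xi(a_0))\in S$, and (2.7) gives $\operatorname{dist}(a_0;E)>d_S(v)\ge|a-a_0|$.

The segment $[a_0,a]$ therefore lies in $D$, and $\sigma_S\le\kappa d_S<R/4$. The rest of (2.6) follows from (2.7), from $R\le|v|$, and from $|v|\le\sigma_S+\kappa|a|$. Finally, $|\nabla^i\xi(a)|\le CR^{1-i}$ for $i\ge1$, and the chain rule bounds $\nabla^i\sigma_S$. ∎

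The next proof uses regularized distances in the sense of Kocel-Cynk, Pawłucki and Valette [9]. We include the short construction of the homogeneous version.

**Lemma 2.4 (cut-off functions).** *In the setting of Lemma 2.3, there are $c_0\in(0,1/(8\kappa))$ and definable $C^{k+1}$ functions $\chi_S:\mathbb R^n\setminus Z'\to[0,1]$, homogeneous of degree zero, such that*
$$\chi_S=1\ \text{ if } d_S<c_0R,\qquad \chi_S=0\ \text{ if } d_S>\frac R{8\kappa},\qquad |\nabla^i\chi_S|\le CR^{-i}\quad(i\le k+1).$$

**Proof.** Call $\delta$ a regularized distance for a thin cone $Z$ if, on $\mathbb R^n\setminus Z$, it is definable, $C^{k+1}$, homogeneous of degree one, comparable with $\operatorname{dist}(\cdot;Z)$, and satisfies $|\nabla^i\delta|\le C\delta^{1-i}$ for $i\le k+1$. We construct regularized distances together with the cut-offs, by induction on $\dim Z$. For $Z=\{0\}$ take $\delta(v)=|v|$.

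Let $\delta'$ be a regularized distance for $Z'$, scaled so that $\delta'\le R/(8\kappa)$. Take a semialgebraic $C^{k+1}$ function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Set $\chi_S=\chi(\sigma_S/\delta')$ where $d_S<R/(4\kappa)$, and $\chi_S=0$ elsewhere. Lemma 2.3(2) gives the stated properties.

To continue the induction, define
$$\frac1\delta:=\frac1{\delta'}+\sum_S\frac{\chi_S}{\sigma_S}\qquad\text{on }\mathbb R^n\setminus Z.$$
With $r=\operatorname{dist}(\cdot;Z)$, the derivative of order $i$ of the right side is $O(r^{-1-i})$. If $r\ge c_0R$, its first term is at least $c_0/r$. Otherwise $r=d_S$ for some sheet, and the term of that sheet is at least $1/(\kappa r)$. So $\delta$ is a regularized distance for $Z$. ∎

## 3 Norms adapted to a convex set

Fix nonempty closed convex definable sets $X_1,\dots,X_l\subset\mathbb R^n$, and add $X_0=\{0\}$ to the list. In this section $X$ is any set of the list and $h$ is its support function.

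We construct the dual norm. Its role is visible in one variable: the graph of $\partial|\cdot|$ has corners, but the graph of $\partial\big(|\cdot|+|\cdot|^{1+\varepsilon}\big)$ is a $C^k$ curve when $k\varepsilon<1$. Accordingly, we add terms of the form $\operatorname{dist}^{1+\varepsilon}$ along the singular set of $h$. These terms create new singularities and are not convex. We show that both defects are controlled by the distance to a set of smaller dimension, so the procedure terminates.

Let $g:\mathbb R^n\to\mathbb R$ be definable, even, homogeneous of degree one, and $C^1$ off the origin. Put
$$\Lambda=\Lambda(g,h):=\big\{(v,\eta,x,t)\ \big|\ v\ne0,\ t>0,\ \eta=-h(v),\ x\in\nabla g(v)+t\,\partial h(v)\big\}.$$
This set is invariant under dilations of $(v,\eta)$. On it we use the continuous functions
$$\zeta:=\frac{x-\nabla g(v)}t\in\partial h(v),\qquad \omega:=1+|x|+t+\frac1t,$$
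which satisfy $|\zeta|\le C\omega^2$.

The relation $\zeta\in\partial h(v)$ says that $\zeta$ is the Euclidean projection of $v+\zeta$ onto $X$, and it implies $h(v)=\langle\zeta,v\rangle$. So $(v+\zeta,t)$ maps $\Lambda$ homeomorphically onto $(\mathbb R^n\setminus X)\times(0,\infty)$. In particular, $\Lambda$ is a topological manifold of dimension $n+1$.

For $\zeta\in\partial h(v)$ and $\zeta'\in\partial h(v')$ we have
$$\langle\zeta,v'-v\rangle\le h(v')-h(v)\le\langle\zeta',v'-v\rangle. \tag{3.1}$$
Consequently, wherever $\Lambda$ is a $C^k$ submanifold,
$$d\eta=-\langle\zeta,dv\rangle,\qquad \langle x,dv\rangle+t\,d\eta=dg\qquad\text{on }\Lambda. \tag{3.2}$$
Varying $t$ with $v$ and $\zeta$ fixed also shows that $(0,0,\zeta,1)$ is tangent to $\Lambda$.

For a number $r>0$ and a point $P\in\Lambda$, let $J_r(P)$ denote the quantity $J$ for the images of $\Lambda$ and $P$ under the map $(v,\eta,x,t)\mapsto(v/r,\eta/r,x,t)$.

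**Definition 3.1 (admissible pairs).** Let $g$ be as above, let $Z=-Z$ be a thin cone, and let $\varepsilon\in(0,1)$ be rational. Write $r=\operatorname{dist}(v;Z)$. The pair $(g,Z)$ is *$(\varepsilon,N)$-admissible* if the following hold for some $C$.

**(A1)** $\nabla g$ is $\varepsilon$-Hölder on the unit sphere.

**(A2)** $\nabla^2g(v)\succeq-Cr^{\varepsilon-1}I$ at every unit vector $v\notin Z$ near which $g$ is $C^2$.

**(A3)** Each $\Lambda(g,h)$ is a $C^k$ submanifold near its points with $v\notin Z$. At those with $|v|=1$, one has $J_r\le C(\omega r^{-\varepsilon})^N$.

Until Theorem 3.4, all estimates are stated at $|v|=1$; homogeneity extends them to any fixed annulus. We take $\theta=\varepsilon/4$ in Lemmas 2.1 and 2.2. For $0<\varrho\le1$ we write
$$A\lesssim_\varrho A'\qquad\text{to mean}\qquad A\le C(\omega\varrho^{-\varepsilon})^NA'.$$
The constant $C$ may depend on all the data. The exponent $N$ will never depend on $\varepsilon$ or on the sets $X_i$.

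**Lemma 3.2 (the initial pair).** *There is $N=N(n,k)$ such that, for every rational $\varepsilon\in(0,1)$, some pair $(0,Z)$ is $(\varepsilon,N)$-admissible.*

**Proof.** Take a symmetric thin cone $Z$ containing the boundary of each $\operatorname{dom}h$, such that $h$ is $C^{k+1}$ on $\operatorname{dom}h\setminus Z$. Above the complement of $Z$, the set $\Lambda$ is the graph of $(v,t)\mapsto(-h(v),t\nabla h(v))$, and $|\nabla h|\le\omega^2$.

Apply (2.2) successively to the derivatives of $h$, enlarging $Z$ each time. This gives $|\nabla^ih|\lesssim_r r^{1-i}$ for $1\le i\le k+1$. Now (J1) yields (A3). Conditions (A1) and (A2) are trivial. ∎

**Proposition 3.3 (lowering the dimension of the singular set).** *Given $N_0$, there are $\varepsilon_0>0$ and $N_1$, depending only on $n,k,N_0$, with the following property. If $(g_0,Z)$ is $(\varepsilon,N_0)$-admissible, $\varepsilon\le\varepsilon_0$ and $\dim Z=j\ge1$, then there is an $(\varepsilon/2,N_1)$-admissible pair $(g,Z')$ with $\dim Z'<j$.*

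**Proof.** The exponents $N$ occurring below are bounded in terms of $n,k,N_0$. We choose $\varepsilon_0$ so that $N\varepsilon_0<1$ for all of them.

**Step 1: the new function.** Decompose $Z$ by Lemma 2.3, enlarge $Z'$ so that $Z'=-Z'\subset Z$, and take the cut-offs of Lemma 2.4. Then $r\le R\le1$. Define
$$g_S(v):=|v|^{-\varepsilon}\chi_S(v)\,\sigma_S(v)^{1+\varepsilon},\qquad \Gamma(v):=\sum_S\big(g_S(v)+g_S(-v)\big),\qquad g:=g_0+L\Gamma .$$
Here $g_S=0$ on $Z'$ and wherever $\chi_S=0$, and $L>0$ will be chosen shortly.

The function $g_S$ vanishes on $\overline S$ and is $C^{k+1}$ elsewhere, with $|\nabla^ig_S|\le Cd_S^{1+\varepsilon-i}$ for $0\le i\le k+1$. So it is $C^1$ off the origin. Its gradient is $\varepsilon$-Hölder on the sphere: use the Hessian bound when $|v-v'|\le d_S(v)/2$, and the gradient bound otherwise. Thus $g$ satisfies (A1).

Off $Z$ we have $|\nabla^i\Gamma|\le Cr^{1+\varepsilon-i}$ for $2\le i\le k+1$. The shear $x\mapsto x+L\nabla\Gamma(v)$ carries $\Lambda(g_0,h)$ to $\Lambda=\Lambda(g,h)$. In the coordinates $(v/r,\eta/r,x,t)$, this shear and its inverse have bounded derivatives up to order $k$ at the point considered. By (J2),
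$$\nabla^2g\succeq-Cr^{\varepsilon-1}I,\qquad J_r\lesssim_r1\qquad\text{off }Z. \tag{3.3}$$

The function $|\cdot|^{1+\varepsilon}$ has Hessian at least $\varepsilon|\cdot|^{\varepsilon-1}I$. Substitute $b-\xi(a)$ into it and apply the chain and product rules. Every term of $\nabla^2g_S$ not containing that Hessian is $O(R^{\varepsilon-1})$. So, off $Z$, each summand of $\Gamma$ has Hessian at least $-CR^{\varepsilon-1}I$. Moreover, for a small fixed $c_1\in(0,c_0)$,
$$\nabla^2_{bb}\Gamma\succeq c\,d_S^{\varepsilon-1}I\qquad\text{if }v\notin Z\text{ and }d_S<c_1R. \tag{3.4}$$

Define the *tube* of $S$ as the open cone
$$T=T_S:=\{v\mid d_S(v)<2\operatorname{dist}(v;Z\setminus S),\ \ d_S(v)<c_1R(v)\}.$$
Then $T\cap Z=S\setminus Z'$, and $r\le d_S\le2r$ on $T$. Every point with $r<c_1R$ lies in the tube of a nearest sheet. At the other points off $Z'$, the distances $r$ and $R$ are comparable, so (3.3) already gives (A2) and (A3) for $(g,Z')$. It remains to work in the tubes.

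By (A2) for $g_0$ and (M), there is $C_0$ such that $\nabla g_0+C_0r(v)^{\varepsilon-1}\mathrm{Id}$ is monotone near each unit vector $v\notin Z$. Using (3.4), fix $L$ so large that
$$L\nabla^2_{bb}\Gamma\succeq(C_0+1)\,r^{\varepsilon-1}I\qquad\text{on every }T_S\setminus S. \tag{3.5}$$

From now on $g$ and $c_1$ are fixed, but $Z'$ will be enlarged finitely many times. To *discard* a thin cone of $\mathbb R^j$ means to add it to the cone $E$ of the sheet under consideration, and to enlarge $Z'$ symmetrically inside $Z$ so that (2.5) holds. This keeps $\dim Z'<j$, decreases $R$, shrinks the tubes, and preserves (2.6). Upper bounds involving only nonpositive powers of $R$ survive discarding.

The remaining steps are carried out for each sheet $S$ and each $h$.

**Step 2: coordinates above $T\setminus S$.** Split $x=(u,y)$ in the same way as $v=(a,b)$, and put
$$w:=(b,\eta),\qquad z:=(y,t).$$
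Since $(0,0,\zeta,1)$ is tangent to $\Lambda$, the function $t$ is a submersion on $\Lambda$ above $T\setminus S$. A tangent vector with $\dot t=0$ is therefore the velocity of a curve on which $t$ is constant. The monotonicity of $\partial h$, the choice of $C_0$, and (3.5) give
$$\langle\dot y,\dot b\rangle\ge r^{\varepsilon-1}|\dot b|^2\qquad\text{for tangent vectors with }\dot a=0,\ \dot t=0. \tag{3.6}$$

Discard the closure of the set of critical values of $a$ on this part of $\Lambda$. We claim that $(a,z)$ are now local $C^k$ coordinates there. Suppose a tangent vector has $\dot a=0$ and $\dot z=0$. Then $\dot b=0$ by (3.6), and $\dot\eta=0$ by (3.2). Differentiating the second identity in (3.2) gives
$$\sum_i du_i\wedge da_i+\sum_i dz_i\wedge dw_i=0\qquad\text{on }\Lambda.$$
Hence $\dot u$ is orthogonal to the $a$-component of every tangent vector. Since $a$ is a submersion, $\dot u=0$, which proves the claim.

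By (3.2), the function $U:=\langle z,w\rangle-g(v)$ satisfies
$$\partial_zU=w,\qquad\partial_aU=-u,\qquad\text{and so}\qquad\partial_zu=-(\partial_aw)^T. \tag{3.7}$$
In particular, $U$ is $C^{k+1}$ in these coordinates.

From (3.6) we get $0\preceq\partial_yb\preceq r^{1-\varepsilon}I$. The tangent vector $(0,0,\zeta,1)$ gives $\partial_tb=-(\partial_yb)\zeta_b$, where $\zeta_b$ is the $b$-component of $\zeta$. Together with $d\eta=-\langle\zeta,dv\rangle$, this yields
$$|\partial_zw|\lesssim_r r. \tag{3.8}$$

**Step 3: the lower bound for the Hessian.** In this step take $h=0$ and ignore $\eta$ and $t$. Then $(a,y)$ are local coordinates on the graph of $\nabla g$ above $T\setminus S$. Set
$$\gamma(a)=(\gamma_1(a),\gamma_2(a)):=\nabla g(a,\xi(a)).$$
By (A1), $|x-\gamma(a)|\le Cr^\varepsilon$. By (A1), (2.1) and (2.6), after discarding we have $|\nabla\gamma|\le CR^{\varepsilon-1}$.

Apply Lemma 2.2 in the coordinates $(a,\,y-\gamma_2(a))$, noting that $[y-\gamma_2(a)]\le CR^{\varepsilon-\theta}$. Return to the coordinates $(a,y)$ using the bound on $\nabla\gamma$. For each homogeneous definable $C^1$ function $\Psi$, after discarding, we obtain
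$$|\partial_a\Psi|\le\frac CR\big([\Psi]+R^{\varepsilon-\theta}|\partial_y\Psi|\big).$$
The choice $\Psi=b-\xi(a)$ gives
$$|\partial_ab|\le C+\frac CR\big(r^{1-\theta}+R^{\varepsilon-\theta}r^{1-\varepsilon}\big)\le CR^{-\theta}.$$
By (3.7), $|\partial_yu|\le CR^{-\theta}$ as well. The choice $\Psi=u-\gamma_1(a)$ now gives
$$|\partial_au|\le CR^{\varepsilon-2\theta-1}=CR^{\varepsilon/2-1}.$$
For any tangent vector, the mixed terms in $\langle\dot x,\dot v\rangle$ cancel by (3.7). Therefore
$$\langle\dot x,\dot v\rangle=\langle(\partial_au)\dot a,\dot a\rangle+\langle(\partial_yb)\dot y,\dot y\rangle\ge-CR^{\varepsilon/2-1}|\dot v|^2.$$
Since $Z$ is nowhere dense, this proves (A2) for $(g,Z')$ with exponent $\varepsilon/2$.

**Step 4: higher derivatives above $T\setminus S$.** We return to an arbitrary $h$. Lemma 2.2 and (2.6) give the following rule for homogeneous definable $C^1$ functions, valid after discarding:
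$$|\Psi|+|\partial_z\Psi|\lesssim_\varrho A\quad\Longrightarrow\quad|\partial_a\Psi|\lesssim_\varrho A/R. \tag{3.9}$$
Here either $\varrho=r$ and $A\in\{R^{-i},rR^{-i}\}$, or $\varrho=R$ and $A=R^{-i}$, with $0\le i\le k+1$. Indeed, in these cases $A^{\pm\theta}\le\varrho^{-(k+2)\varepsilon}$, while $[z]\le2\omega^2$.

Apply (3.9) to $b-\xi(a)$, using (3.8). We get
$$|\partial_ab-\nabla\xi|\lesssim_r r/R. \tag{3.10}$$
Hence $|\partial_zu|=|\partial_aw|\lesssim_r1$, by (3.2) and (3.7). Since $|u|\le\omega$, another application of (3.9) gives $|\partial_au|\lesssim_r1/R$.

Freeze $r$ at its value at the point considered. We have shown that the map $(a/r,z)\mapsto(w/r,u)$ has first derivative $\lesssim_r1$ there. Its graph is the rescaled $\Lambda$, so (3.3) and (J1) bound its derivatives up to order $k$ in the same way. In particular, $|\partial_z^\beta w|\lesssim_r r$ for $1\le|\beta|\le k$.

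Induction on $|\mu|$ with (3.9) now gives
$$|\partial_a^\mu\partial_z^\beta w|\lesssim_r rR^{-|\mu|}\qquad(|\beta|\ge1,\ \ |\mu|+|\beta|\le k). \tag{3.11}$$
Thus a derivative in $a$ costs a factor $1/R$, where (3.3) alone would give $1/r$.

**Step 5: smoothness across $S$.** Let $D_1=\{a\in D\mid\partial h(a,\xi(a))\ne\emptyset\}$. For $a\in D_1$, let $\zeta_0(a)$ be the element of least norm in this subdifferential. Discard $\partial D_1$. After further discarding, the functions $\zeta_0$, $g(a,\xi(a))$ and $h(a,\xi(a))$ are $C^{k+1}$ on $D_1\setminus E$.

All points of $\Lambda$ above $S$ have $a\in D_1$, so in this step we consider only $a\in D_1\setminus E$. Define
$$w_S(a):=\big(\xi(a),-h(a,\xi(a))\big),\qquad U_S(a,z):=\langle z,w_S(a)\rangle-g(a,\xi(a)),\qquad W:=U-U_S,$$
where $U=\langle z,w\rangle-g(v)$ is now used above $S$ too.

At a point of $\Lambda$ above $S$, the function $a'\mapsto h(a',\xi(a'))-\langle\zeta,(a',\xi(a'))\rangle$ has a minimum at $a$. Differentiating it and using $x=\nabla g(v)+t\zeta$, we find
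$$w=w_S(a),\qquad u=-\partial_aU_S,\qquad W=0\qquad\text{above }S\cap T. \tag{3.12}$$

Above $T\setminus S$ we have $\partial_zW=w-w_S$. By (3.1) and the Lipschitz continuity of $g$,
$$|W|+|\partial_zW|\le C\omega\,(1+|\zeta|+|\zeta_0(a)|)\,r .$$
The higher $z$-derivatives of $W$ are bounded by (3.11). For this step only, replace $\omega$ with $\omega+|\zeta_0(a)|$. Rule (3.9) is unaffected, because (2.3) is a pointwise inequality. Induction on $|\mu|$ gives
$$|\partial_a^\mu\partial_z^\beta W|\le C\,(\omega+|\zeta_0(a)|)^N\,r^{1-N\varepsilon}R^{-|\mu|}\qquad(|\mu|+|\beta|\le k+1). \tag{3.13}$$

Fix a point of $\Lambda$ above $v_0\in S\cap T$, and a small product of open balls $V\subset T$ around $v_0$. We claim that $(a,z)$ is injective on the part of $\Lambda$ above $V$. By (3.5) and (M), the map $b\mapsto\nabla_bg(a,b)$ is strictly monotone in $V$. Since $\partial h$ is monotone, $(a,z)$ determines $b$, and hence $\eta$. Above $S$, it determines $u$ by (3.12). Off $S$, the possible values of $u$ form a convex set, which is discrete by Step 2. This proves the claim.

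By invariance of domain, $(a,z)$ maps this part of $\Lambda$ homeomorphically onto an open set $O\subset\mathbb R^{n+1}$. Let $G$ be the relatively closed subset of $O$ corresponding to $v\in S$.

The function $W$ vanishes on $G$ and is $C^{k+1}$ off $G$. Since $N\varepsilon<1$, estimate (3.13) and (F) show that $W\in C^{k+1}(O)$, with all derivatives up to order $k+1$ vanishing on $G$. By (3.7) and (3.12),
$$w=w_S(a)+\partial_zW,\qquad u=-\partial_aU_S-\partial_aW\qquad\text{throughout }O. \tag{3.14}$$
So $\Lambda$ is a $C^k$ submanifold above all of $T$, with local coordinates $(a,z)$, and (3.7) holds there.

**Step 6: the estimate at scale $R$.** We have $r^{1-N\varepsilon}\le R^{1-N\varepsilon}$, and this remains true after any further discarding. Therefore (3.10), (3.11) and (3.2) give, above $T\setminus S$,
$$|\partial_aw|\lesssim_R1,\qquad|\partial_a^\mu\partial_z^\beta w|\lesssim_RR^{1-|\mu|}\qquad(|\beta|\ge1,\ |\mu|+|\beta|\le k).$$
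These bounds also hold above $S$. Indeed, by (3.14), there $\partial_ab=\nabla\xi$ and the derivatives with $|\beta|\ge1$ vanish.

We now use (3.9) with $\varrho=R$ on the whole part of $\Lambda$ above $T$. Starting from $\partial_aw$, it bounds the pure $a$-derivatives of $w$. Identity (3.7) then bounds every derivative of $u$ that involves $z$. Starting from $|u|\le\omega$, rule (3.9) bounds the pure $a$-derivatives of $u$. Altogether,
$$|\partial_a^\mu\partial_z^\beta w|\lesssim_RR^{1-|\mu|},\qquad|\partial_a^\mu\partial_z^\beta u|\lesssim_RR^{-|\mu|}\qquad(1\le|\mu|+|\beta|\le k).$$
By (J1), $J_R\lesssim_R1$. Since $(\omega R^{-\varepsilon})^N\le(\omega R^{-\varepsilon/2})^{2N}$, this is (A3) for $(g,Z')$ with exponent $\varepsilon/2$. ∎

**Theorem 3.4 (smoothness of the distance function in an adapted norm).** *Let $X_1,\dots,X_l\subset\mathbb R^n$ be nonempty closed convex definable sets, and let $k\ge2$. There is a definable strictly convex norm $\|\cdot\|_*$, of class $C^k$ off the origin, such that the following assertions hold for each $X\in\{X_1,\dots,X_l\}$ and $p:=\operatorname{dist}_*(\cdot;X)$.*

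*(1). The function $p$ is $C^k$ on $\mathbb R^n\setminus X$. For an exponent $N$ depending only on $n$ and $k$,*
$$|\nabla^ip(q)|\le C\big(1+|q|+1/p(q)\big)^N\qquad(q\notin X,\ 1\le i\le k).$$

*(2). The function $p^\alpha$ is $C^k$ on $\mathbb R^n$ for every $\alpha>\alpha_0(n,k):=k(N+1)$.*

*(3). The function $p^\alpha$ is $C^2$ on $\mathbb R^n$ for every $\alpha>2$.*

**Proof.** Start from Lemma 3.2 and apply Proposition 3.3 at most $n-1$ times. The successive exponents do not depend on $\varepsilon$, so we can choose the initial $\varepsilon$ small enough for all these applications. We arrive at an admissible pair $(g,\{0\})$, for which $r=1$ on the unit sphere.

By homogeneity $\nabla^2g(v)v=0$. So (A2) gives $\nabla^2g(v)\succeq-C(I-vv^T)$ at the unit vectors near which $g$ is $C^2$. By (M), adding a large multiple of $|\cdot|$ makes $g$ a norm. By (J2), the sets $\Lambda(g,h)$ remain $C^k$ submanifolds, with $J_1\le C\omega^N$ at $|v|=1$.

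Let $K$ be the symmetric convex body with support function $g$, and let $\|\cdot\|_*$ be the norm with unit ball $K+\mathbb B$. It is definable. Its dual norm $g+|\cdot|$ is differentiable off the origin, so it is strictly convex.

To prove (1), put $\phi(s,t):=\operatorname{dist}(s;K+tX)$. The support function of $K+tX$ is $g+th$. Hence $(s,t)=(x+v,t)$ maps $\Lambda$ bijectively onto $\{t>0,\ \phi>0\}$, and $\phi(s,t)=|v|$.

A tangent vector to $\Lambda$ with $\dot t=0$ satisfies $\langle\dot x,\dot v\rangle\ge0$ by monotonicity. So $|\dot x|,|\dot v|\le|\dot s|$ and $|\dot\eta|\le|\zeta||\dot s|$. Together with the tangent vector $(0,0,\zeta,1)$, this shows that $\Lambda$ is a $C^k$ graph over $(s,t)$, with first derivative at most $C\omega^4$. By (J1) and (J2), $\phi$ is $C^k$ where it is positive. Its derivatives up to order $k$ are at most $C\omega^N$ where $\phi=1$.

For $q\notin X$ and $\tau\ge0$, set
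$$\Phi(q,\tau):=\phi(\tau q,\tau)=\operatorname{dist}\big(0;K+\tau(X-q)\big).$$
This function is convex in $\tau$ and vanishes at $\tau=0$. Moreover, $\Phi(q,\tau)\le1$ if and only if $\tau\le1/p(q)$. At $\tau=1/p(q)$ we therefore have
$$\Phi=1,\qquad\partial_\tau\Phi\ge1/\tau,\qquad\omega\le2+\tau|q|+\tau+1/\tau .$$
The implicit function theorem shows that $1/p$ is $C^k$ near $q$. Implicit differentiation and $p(q)\le C(1+|q|)$ give the bound in (1). Applied to $X_0=\{0\}$, this also proves that the norm is $C^k$ off the origin.

By (1), near any point of $X$ the derivatives of $p^\alpha$ of order at most $k$ are $O(p^{\alpha-k(N+1)})$. So (2) follows from (F).

Turning to (3), let $\pi(q)$ be the point of $X$ nearest to $q\notin X$ in the new norm. The function $\|\cdot-\pi(q)\|_*$ majorizes $p$ and agrees with it at $q$. Since $p$ is convex,
$$\nabla p(q)=\nabla\|\cdot\|_*\big(q-\pi(q)\big),\qquad0\preceq\nabla^2p(q)\preceq\nabla^2\|\cdot\|_*\big(q-\pi(q)\big)\preceq\frac C{p(q)}I. \tag{3.15}$$
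Hence $|\nabla^i(p^\alpha)|\le Cp^{\alpha-i}$ for $i\le2$, and (F) applies again. ∎

**Remark 3.5 (comments and comparison with earlier results).** For the orthant, $\ell_\alpha$ norms give smooth penalties [12, Remark 2.13]. For the semidefinite cone, the corresponding $C^2$ statement with Schatten norms follows from the differentiability theory of spectral functions [11]. Both cases rely on the symmetry of the set. For general sets, [12, Theorem 2.12] treats first-order differentiability in Fréchet smooth norms.

Theorem 3.4 implies that for every compact definable convex set $X$ there is a $C^k$ convex body $B$ such that every sum $X+sB$, $s>0$, is a $C^k$ body. The work of Kiselman [7] and Boman [4] concerns the smoothness lost when two smooth bodies are added. Belegradek and Jiang [2] study when a rotation of one smooth summand prevents this loss. They also observe that a flat face of one summand can locally hide a singularity of the other [2, Example 2.10]. We know of no earlier result that smooths an arbitrary semialgebraic convex set by Minkowski addition, even to order two.

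Smooth functions with zero set $X$ are available in other ways, either convex ones [1] or regularized distances [9]. These are not distance functions, and their gradients need not be normal to $X$ at a nearest point.

Our bookkeeping by distances to sets of decreasing dimension is borrowed from the Lipschitz stratifications of Mostowski [13] and Parusiński [14]. The proof does not use their existence theorems.

## 4 Smooth penalization

We now return to problem (1.1). The argument for the next corollary is that of [12, Theorem 4.6], and its conclusion is the form of approximate stationarity in [12, Example 4.3]. What is new is the smoothness of the subproblem.

**Corollary 4.1 (approximate stationary solutions from a $C^k$ subproblem).** *In (1.1), let $X$ be closed, convex and definable, and let $\varphi$ and $F$ be $C^k$, not necessarily definable. Suppose that $\varphi\ge-M$ and $F(x_0)\in X$. Take the norm of Theorem 3.4, with distance $p$ and projection $\pi$. Let $\alpha>\alpha_0(n,k)$, or just $\alpha>2$ if $k=2$. Given $\varepsilon>0$, choose $\rho>(\varphi(x_0)+M)/\varepsilon^\alpha$ and put $f:=\varphi+\rho\,p^\alpha\circ F$.*

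*Then $f$ is $C^k$, and there are points $x$ with $f(x)\le\varphi(x_0)$ and $|\nabla f(x)|\le\varepsilon$. Every such point satisfies*
$$\operatorname{dist}_*(F(x);X)\le\varepsilon,\qquad|\nabla\varphi(x)+\nabla F(x)^T\lambda|\le\varepsilon$$
*for some $\lambda$ in the normal cone $N_X\big(\pi(F(x))\big)$.*

**Proof.** Theorem 3.4 gives the smoothness of $f$. Since $f$ is bounded below and $f(x_0)=\varphi(x_0)$, Ekeland's variational principle gives the existence of $x$. For any such point, $\rho\,p(F(x))^\alpha\le\varphi(x_0)+M$, which proves the first inequality.

Take $\lambda=\rho\nabla(p^\alpha)(F(x))$. It vanishes if $F(x)\in X$. Otherwise it lies in $N_X(\pi(F(x)))$, by (3.15) and the optimality condition for the projection. ∎

The following two examples show that neither definability nor the finiteness of $k$ can be dropped from Theorem 3.4.

**Example 4.2 (a convex body with no adapted norm).** Let $n\ge2$, let $(e_i)_{i\ge1}$ be dense in the unit sphere, and set
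$$X:=\mathbb B+\sum_{i\ge1}2^{-i}[-e_i,e_i].$$
There is no norm for which $\operatorname{dist}_*(\cdot;X)$ is $C^2$ on $O\setminus X$ for a neighborhood $O$ of $X$.

**Proof.** Suppose such a norm exists, with unit ball $B$ and dual norm $g$. The distance is convex and has no critical point outside $X$. So $X+sB$ has $C^2$ boundary for small $s>0$.

By Sard's theorem and compactness, the regular values of its Gauss map form an open dense subset of the sphere. The face exposed by a regular value is convex and discrete, hence a single point. So the support function $h+sg$ is differentiable on an open dense set. Using two values of $s$, we conclude that the same is true of $h$. But
$$h(v)=|v|+\sum_i2^{-i}|\langle e_i,v\rangle|$$
fails to be differentiable on the dense set $\bigcup_ie_i^\perp$. ∎

**Example 4.3 (no semialgebraic norm serves all orders).** For $X=\mathbb R^2_-$, no semialgebraic norm makes $p=\operatorname{dist}_*(\cdot;X)$ of class $C^\infty$ outside $X$.

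**Proof.** A semialgebraic $C^\infty$ function is analytic [3, Proposition 8.1.8], and $\mathbb R^2\setminus X$ is connected. Outside $X$ and near $(-1,0)$, the function $p$ is the distance to a half-plane, so it is a positive multiple of $q_2$. Near $(0,-1)$ it is likewise a positive multiple of $q_1$. This contradicts the identity theorem. ∎

**Remark 4.4 (comments on the scope of Theorem 3.4).** Convexity is also necessary. Suppose the distance to a closed set, in a smooth strictly convex norm, is differentiable off the set. Then nearest points are unique by [12, Theorem 2.12(2)], and so the set is convex by the classical theorem on Chebyshev sets; see [8]. For a finite union of closed convex definable sets, such as a complementarity constraint set, Theorem 3.4 still gives one norm in which the penalty is the minimum of finitely many convex $C^k$ functions.

Theorem 3.4 is an existence result and gives no bound on the cost of evaluating the adapted distance. We have not determined the best exponent $\alpha_0(n,k)$. We also leave open whether $k=\infty$ can be reached when the norm is not required to be definable.

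## References

[1] D. Azagra and J. Ferrera, Every closed convex set is the set of minimizers of some $C^\infty$-smooth convex function, *Proc. Amer. Math. Soc.* 130 (2002).

[2] I. Belegradek and Z. Jiang, Smoothness of Minkowski sum and generic rotations, arXiv:1607.02753.

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[4] J. Boman, Smoothness of sums of convex sets with real analytic boundaries, *Math. Scand.* 66 (1990), 225–230.

[5] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[6] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996).

[7] C. O. Kiselman, How smooth is the shadow of a smooth convex body?, *J. London Math. Soc.* 33 (1986).

[8] V. Klee, Convexity of Chebyshev sets, *Math. Ann.* 142 (1961).

[9] B. Kocel-Cynk, W. Pawłucki and A. Valette, Semialgebraic Calderón–Zygmund theorem on regularization of the distance function, arXiv:2403.03135.

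[10] K. Kurdyka and W. Pawłucki, Subanalytic version of Whitney's extension theorem, *Studia Math.* 124 (1997).

[11] A. S. Lewis and H. S. Sendov, Twice differentiable spectral functions, *SIAM J. Matrix Anal. Appl.* 23 (2001).

[12] A. Mohammadi, Penalty methods to compute stationary solutions in constrained optimization problems, arXiv:2206.04020.

[13] T. Mostowski, Lipschitz equisingularity, *Dissertationes Math.* 243 (1985).

[14] A. Parusiński, Lipschitz stratification of subanalytic sets, *Ann. Sci. École Norm. Sup.* 27 (1994).

[15] H. Whitney, Tangents to an analytic variety, *Ann. of Math.* 81 (1965).
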